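# THE ITERATION COUNT OF NEWTON'S RISK BUDGETING ALGORITHM ON WISHART MATRICES WITH MANY DEGREES OF FREEDOM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The risk budget portfolio of $N$ assets is found by solving $Cx=b/x$. In experiments with Wishart matrices $C$ and uniformly distributed budgets $b$, Spinu's damped Newton algorithm does this in very few iterations. We determine the number of damped iterations, up to logarithmic factors and with high probability, when $C$ is the correlation matrix of a standard Wishart matrix with $T$ degrees of freedom, where $N\log^\alpha N\le T\le N^2/\log^4N$ and $\alpha$ is a large constant. For uniformly distributed budgets this number is $(N^2/T)^{1/3}$. It reaches $N^{1/3-o(1)}$, although the condition number of $C$ tends to one. From the same starting point, the lower bound holds for every line search that goes at most a fixed fraction of the way to the boundary.

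## 1. Introduction

Let $C$ be the positive definite correlation matrix of $N$ assets, and let $b$ be a vector of positive risk budgets. Up to rescaling, the long-only portfolio with risk contributions proportional to $b$ is the unique positive solution $x^*$ of

$$Cx=b/x .\tag{1}$$

Operations and inequalities between vectors are coordinatewise. The vector $x^*$ minimizes $F(x)=\frac12x^\top Cx-\sum_i b_i\log x_i$. Newton's method, started from equal weights, is

$$x_0=s\mathbf 1,\quad s=\Big(\frac{\sum_i b_i}{\mathbf 1^\top C\mathbf 1}\Big)^{1/2},\qquad x_{k+1}=x_k-h_k\Delta x_k,\quad \Delta x_k=F''(x_k)^{-1}F'(x_k).\tag{2}$$

Spinu [S13] takes $h_k=1/(1+\delta_k)$, where $\delta_k=\|\Delta x_k/x_k\|_\infty$. This *damped phase* ends when $\lambda_k:=\langle F'(x_k),\Delta x_k\rangle^{1/2}$ is at most $\lambda_*\sqrt{\min_i b_i}$, with $\lambda_*=0.95\cdot\frac{3-\sqrt5}2$. Full steps then converge quadratically.

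Spinu bounds the number of damped iterations by $9.4\,S\log(\kappa_CN)$, where $S=\sum_i b_i/\min_i b_i$ and $\kappa_C$ is the condition number. For uniformly distributed budgets, $S$ is typically of order $N^2$. Yet with such budgets, Wishart matrices and $N=50$, he observed fewer than 16 iterations in each of $10^7$ trials. We ask how far the bound, or the step rule, can be improved on inputs of this kind.

From now on $C=A^\top A$, where the columns $a_1,\dots,a_N$ of $A$ are independent uniform unit vectors in $\mathbb R^T$. This is the correlation matrix of a Wishart matrix with $T$ degrees of freedom and identity scale. Put $L=\log N$ and $\sigma=\sqrt{N/T}$. We consider budgets with

$$0<b_i\le1,\qquad \sum_i b_i\ge N/3,\qquad \sum_i 1/b_i\le NL^2 ,\tag{3}$$

and we define

$$M:=\max\{m\ge1:\ \text{at least $m$ of the budgets are}\le\sigma^2/m^2\},\tag{4}$$

with $M=0$ if there is no such $m$.

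Fix $\gamma\in(0,\frac13]$. Steps $h_k>0$ are *admissible* if the iterates stay positive and, for each $k$, either $h_k\le1-\gamma$ or $x_{k+1}\ge2\gamma x_k$. They may depend on $C$ and $b$ in any way. Any line search that goes at most a fraction $1-2\gamma$ of the way to the boundary is admissible. So are Spinu's step and the shorter step of Nesterov, because $h_k\le1/(1+\delta_k)$ implies $x_{k+1}\ge h_kx_k$.

**Theorem 1.1.** *There are constants $\alpha,c>0$, depending only on $\gamma$, with the following property. Let $NL^\alpha\le T\le N^2$, and let $b$ be a deterministic vector satisfying (3). With probability tending to one as $N\to\infty$, uniformly in $T$ and $b$:*

*a) the damped phase of Spinu's algorithm has at most $c^{-1}(M+1)L^2$ iterations;*

*b) if $M\ge L$, no admissible steps in (2) give $x_K\le3x^*$ with $K\le cM/L$. In particular, the damped phase then has more than $cM/L$ iterations.*

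**Corollary 1.2.** *Let $NL^\alpha\le T\le N^2/L^4$, and let the $b_i$ be independent, uniform on $(0,1)$ and independent of $C$. For a constant $c'>0$, with probability tending to one, the number $K$ of damped iterations satisfies*

$$c'\,(N^2/T)^{1/3}/L\ \le\ K\ \le\ (N^2/T)^{1/3}L^2/c' .$$

*The lower bound holds for all admissible steps. For equal budgets, Spinu's algorithm has $K=O(L)$ with probability tending to one.*

The mechanism is as follows. An asset with a tiny budget hardly feels the barrier, so its weight heads for zero along a nearly straight line. The iteration must stop at almost the exact time when this line reaches zero. These times are random, and one stop can serve only a few assets.

Later studies of this algorithm [GRR13], [CC22] compare iteration counts or running times numerically. A fraction-to-the-boundary line search for $F$ appears in [Z26, App. B]. We know of no earlier lower bound on Wishart inputs. In linear programming, Todd and Ye [TY96] proved an $n^{1/3}$ lower bound for long-step methods on constructed instances, and [AJPY99] proved an average-case upper bound.

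Our entrywise estimate uses the leave-one-out method, as in [MWCC20], [DC18]. We make it uniform over all step sequences by Dudley's chaining [V18, Chap. 8]. The norm used in §4.3 comes from the proof of the Rademacher–Menshov inequality.

## 2. Newton's algorithm

2.1. **Preliminaries.** We write $f\lesssim g$ for $f\le O(1)g$, and $f\preceq g$ for $f\le L^{O(1)}g$. Constants and exponents depend only on $\gamma$. We choose $\alpha$ last, so that $L^{O(1)}\sqrt\sigma=o(1)$ for each of the finitely many exponents that occur. Throughout, $N$ is large, and unmarked norms are Euclidean or operator norms.

Let $E=C-I$ and $\beta=\sqrt b$. At a positive point $x$, put

$$z=b/x,\qquad d=-\Delta x/x,\qquad y=x(1+d),\qquad \phi=Ey .$$

The Newton system becomes

$$y+\phi=z(1-d),\qquad\text{equivalently}\qquad (x+z)d=-(x-z+\phi).\tag{5}$$

Thus the coordinates interact only through $\phi$. The identities below hold for any vector $\phi$, with $d$ defined by (5). Subtracting two instances of (5) gives

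$$y-y'=(1-\chi)(d+d')(x-x')-\chi(\phi-\phi'),\qquad \chi:=\frac{xx'}{xx'+b}.\tag{6}$$

If $x$ is replaced by $\tilde x$, then $\chi$ changes by at most $\min\{1,|\log(\tilde x/x)|\}$.

Let $P(\phi)$ be the positive root of $x-b/x+\phi=0$. Then $P(0)=\beta$ and $P'=-P/\sqrt{\phi^2+4b}\in(-1,0)$. Write

$$p=x^*,\quad q=b/p,\quad \phi^*=Ep=q-p,\quad \psi=\phi-\phi^*,\quad G(x)=x-b/x+\phi^* ,$$

so that $p=P(\phi^*)$. For a step $x^+=x(1+u)$ with $u=hd$, equation (5) gives

$$y-p=-\frac{q(x-p)^2+x^2\psi}{x^2+b},\tag{7}$$

$$G(x^+)+\psi=(1-h)(G(x)+\psi)-\frac{zu^2}{1+u}.\tag{8}$$

We use the standard bound for spherical caps: if $w$ is independent of $a_i$, then

$$\mathbb P\big(|\langle a_i,w\rangle|>t\|w\|/\sqrt T\big)\le2e^{-t^2/2}.\tag{9}$$

Fix a set $\mathcal I$ of $M$ indices with $\beta_i\le\sigma/M$, and let $\beta^\circ$ be $\beta$ with these coordinates set to zero. By (3), $M^3/\sigma^2\le NL^2$, so $M\le N^{1/3}$. The three lemmas of this section are proved in the Appendix.

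**Lemma 2.1.** *With probability $1-o(1)$,*

$$\|E\|\le10\sigma,\qquad \tfrac12\le s\le2,\qquad \|\phi^*\|_\infty+\|\phi_0\|_\infty\le\sigma L,\qquad \|\phi^*-E\beta^\circ\|_\infty\le\sigma^2L .$$

2.2. **Regular paths.** A *path* is a sequence of positive vectors $x_0=s\mathbf 1,x_1,\dots,x_K$, with $s\in[\frac12,2]$ and $K\le N$, such that

$$x_{k+1}=x_k(1+u_k),\qquad u_k=h_kd_k,\qquad 0<h_k\le1.$$

Here $d_k$ is obtained by (5) from an arbitrary vector $\phi_k$. We call $h_k$ the *length* of step $k$. Paths may be restricted to a subset of the coordinates. A path is *regular* if, in each coordinate:

- (R1) $x_k+|y_k|\le L^4$, $\ -N\le d_k\le c_0$, and $\sum_{k<K}(h_k+|u_k|)\le c_0L$.
- (R2) Apart from steps of total length at most $c_0\log L$, each step is slow or free. *Slow* means $|d_k|\le\gamma/2$. *Free* means $|1+d_k|\le\gamma/2$, $x_k\ge2\beta$ and $h_k\le1-\gamma$.

The constant $c_0=c_0(\gamma)$ is supplied by the next lemma.

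A *run* is a path generated by (2), so that $\phi_k=Ey_k$. We measure its progress by

$$\tau_0=1,\qquad \tau_{k+1}=\max\{1-h_k,\gamma\}\,\tau_k .$$

A run is *in range* if one of the following holds:

- (A) $h_k\le1/(1+\delta_k)$ for all $k<K$, and $\tau_K\ge N^{-3}$;
- (B) $h_k\le1-\gamma$ for all $k<K$, and $\tau_K\ge\sigma/L$.

**Lemma 2.2.** *Assume the conclusions of Lemma 2.1. Suppose that a run is in range and*

$$\|\psi_k\|_\infty\le\sqrt\sigma\,\tau_k,\qquad 0\le k\le K.\tag{10}$$

*Then the run is regular. Moreover, in each coordinate and for each $k\le K$:*

*(i) $G(x_k)\lesssim\tau_k$ and $|d_k|\lesssim1+\sigma L/\beta$;*

*(ii) $|x_k-p|+|y_k-p|+|\psi_k|+\beta|d_k|+\beta\min\{1,|\log(x_k/p)|\}\le L^3\tau_k$;*

*(iii) if $\tau_k\ge20(p+q)/\gamma$, then $|1+d_k|\le\gamma/2$ and $x_k\ge2\beta$.*

To compare two paths, place $x_k$ at time $t_k=\sum_{j<k}h_j$ and interpolate linearly to obtain $x(t)$. Two paths are *$\eta$-close* if the following two conditions hold:

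- their values of $s$, and their final times, differ by at most $N^{-5}$;
- for each step longer than $\eta$ in either path, the other path has a step with the same starting and ending times up to $N^{-5}$.

**Lemma 2.3.** *Let $E$ be any matrix with $\|E\|\le10\sigma$, and let $\eta\ge N^{-2}$. Suppose that two regular paths are $\eta$-close, and that both satisfy $\|\phi_k-Ey_k\|\le\rho$ for all $k$. Then, with suprema taken coordinatewise over their common times,*

$$\Big\|\sup_t|x(t)-x'(t)|\Big\|\preceq\rho+\eta\sqrt N,\qquad \Big\|\sup_t|E(x(t)-x'(t))|\Big\|\preceq\sigma(\rho+\eta\sqrt N).$$

2.3. **An entrywise estimate.** We now remove the hypothesis (10).

**Theorem 2.4.** *With probability $1-o(1)$, every run in range satisfies (10).*

*Proof.* We work on the event of Lemma 2.1. It is enough to show that, with probability $1-o(1)$, every run in range that satisfies (10) also satisfies

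$$\|\psi_K\|_\infty\preceq\sigma\tau_K .\tag{11}$$

Indeed, (10) is strict at $k=0$. Suppose that strict inequality first fails at index $K$. Shortening the last step keeps the run in range. By continuity, some such shortening gives equality in (10) at $K$, which contradicts (11).

*Leaving out one asset.* Fix an index $i$ and a power of two $\tau\in[N^{-3},1]$. Let $\tilde E$ be $E$ without its $i$th row and column. Condition on $(a_j)_{j\ne i}$, with $\|\tilde E\|\le10\sigma$.

Consider all pairs consisting of a regular path and a vector $\phi^*$, both in the coordinates $j\neq i$. For such a pair put $p=P(\phi^*)$ and $\psi_K=\phi_K-\phi^*$. Keep the pairs that satisfy (ii) at $k=K$, with $\tau$ in place of $\tau_K$, and also

$$\max_k\|\phi_k-\tilde Ey_k\|\le1,\qquad\|\phi^*-\tilde Ep\|\le1,\qquad\|\psi_K-\tilde E(y_K-p)\|\le\tau .\tag{12}$$

Let $\mathcal V$ be the set of the resulting vectors $v=(y_K-p)/\tau$. This set does not depend on $a_i$.

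Take a true run in range that satisfies (10) and has $\tau_K\le\tau<2\tau_K$. After coordinate $i$ is deleted, it gives an element $v\in\mathcal V$. This follows from Lemma 2.2, since the $i$th column of $E$ has norm at most $10\sigma$. Moreover $(\psi_K)_i=\tau\Lambda(v)$, where

$$\Lambda(v):=\Big\langle a_i,\sum_{j\ne i}v_ja_j\Big\rangle .$$

It remains to bound $\Lambda$ on $\mathcal V$.

*The size of $\mathcal V$.* Take two elements $v,v'\in\mathcal V$, and omit the final indices of their paths. Since $P$ is 1-Lipschitz, (12) gives $\|\phi^*-\phi^{*\prime}\|\le3$. Apply (6) to $x,x'$ and also to $p,p'$, where $d=d'=0$. With $\chi^*=pp'/(pp'+b)$, we get

$$r:=\tau(v-v')+\chi(\psi-\psi')=(1-\chi)(d+d')(x-x')-(\chi-\chi^*)(\phi^*-\phi^{*\prime}).$$

By (ii), the first expression gives $|r|\preceq\tau$, and the second gives $|r|\preceq\tau(|x-x'|+|\phi^*-\phi^{*\prime}|)/\beta$. By (12), $r/\tau$ is within distance 2 of $(I+\operatorname{diag}(\chi)\tilde E)(v-v')$. Hence, with $w=(x/\beta,\phi^*/\beta)\in\mathbb R^{2N-2}$,

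$$\|v-v'\|\preceq1+\big\|\min\{1,|w-w'|\}\big\| .\tag{13}$$

Let $N^{-1/2}\le\eta\le1$. For each path, record $s$, the final time, and the endpoints of the steps longer than $\eta$, all rounded down to multiples of $N^{-5}$. There are at most $c_0L/\eta$ such steps, so there are $\exp(O(L^2/\eta))$ records. Paths with the same record are $\eta$-close. For such paths, Lemma 2.3, the Cauchy–Schwarz inequality and (3) give

$$\|w-w'\|_1\preceq\|1/\beta\|\,(1+\eta\sqrt N)\preceq N\eta .\tag{14}$$

We claim that, for $1\le R\le\sqrt N$, the set $\mathcal V$ splits into $\exp(L^{O(1)}N/R^2)$ parts of diameter $\preceq R$.

If $R\ge N^{1/4}$, take $\eta=R^2/N$. The claim follows from (13), (14) and $\min\{1,|t|\}^2\le|t|$.

If $R<N^{1/4}$, take $\eta=N^{-1/2}$, so that $1/\eta\le N/R^2$. The vectors $w$ with a given record lie in an $\ell_1$ ball of radius $B\preceq\sqrt N$. Round their coordinates, relative to the center, toward zero to multiples of $R^2/B$. The Euclidean error is at most $R$, and there are at most $(4N)^{B^2/R^2}$ outcomes. The claim again follows from (13).

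*Chaining.* Let $R_j=2^{-j}\sqrt N$, for those $j\ge0$ with $R_j\ge1$. Choose a representative in each part at scale $R_j$. Let $\pi_jv$ be the representative of $v$, and put $\pi_{-1}v=0$.

The increments $\pi_jv-\pi_{j-1}v$ have norm $\preceq R_j$ and take $\exp(L^{O(1)}N/R_j^2)$ values. By (9) and a union bound, with probability at least $1-N^{-2}$ all of them satisfy

$$|\Lambda(\pi_jv-\pi_{j-1}v)|\preceq \frac{R_j}{\sqrt T}\cdot\frac{\sqrt N}{R_j}=\sigma .$$

There are $O(L)$ scales. The last remainder $v-\pi_jv$ has norm $\preceq1$, and $\|\Lambda\|\le\|E\|\le10\sigma$. Thus $\sup_{\mathcal V}|\Lambda|\preceq\sigma$. A union bound over $i$ and $\tau$ proves (11). □

## 3. Proof of Theorem 1.1

Call $A$ *good* if the conclusions of Lemma 2.1 and Theorem 2.4 hold. For good $A$, Lemma 2.2 applies to every run in range.

3.1. **The upper bound.** Let $A$ be good. Take Spinu's steps, ignoring the stopping test, up to the first $K$ with $\tau_K\le N^{-2}$ or $K=N$. This run satisfies (A).

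Let $D$ be a large constant times $(M+1)L$. Since $\sum h_k\lesssim L$, there are $O(DL)$ steps with $\delta_k\le D$.

Suppose that $\delta_k>D$. By (i), a coordinate attaining $\delta_k$ has $\beta_i<\sigma/(M+1)$, and by (4) there are at most $M$ such coordinates. In that coordinate $|u_k|\ge\frac12$. By (R1), this happens $O(L)$ times per coordinate.

Therefore $K\lesssim(M+1)L^2$. In particular $K<N$, so $\tau_K\le N^{-2}$. By (ii),

$$\lambda_K^2=(y_K-x_K)^\top C(y_K-x_K)+\|\beta d_K\|^2\preceq N^{-3}.$$

Since $\min_i b_i\ge1/(NL^2)$, the damped phase has ended by iteration $K$. □

3.2. **The lower bound.** We show that a short run nearly determines many of the random variables that make up $A$.

*The random variables.* Let $w^\circ=A\beta^\circ$ and $\theta=w^\circ/\|w^\circ\|$. These depend only on the columns outside $\mathcal I$. For $i\in\mathcal I$ write

$$a_i=T^{-1/2}\zeta_i\,\theta+\sqrt{1-\zeta_i^2/T}\;a_i^\perp ,$$

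where $a_i^\perp$ is a unit vector orthogonal to $\theta$. Given the other columns, all the $\zeta_i$ and $a_i^\perp$ are independent. The density of $\zeta_i$ tends to the standard normal density, locally uniformly.

Let $J=\{i\in\mathcal I:1\le\zeta_i\le2\}$ and $m=|J|$. Since $M\ge L$, we have $m\ge M/10$ with probability $1-o(1)$. Condition on such a set $J$ and on all the variables except $\zeta=(\zeta_i)_{i\in J}$. The density of $\zeta$ on $[1,2]^J$ is at most $O(1)^m$.

If $A$ is good, then $\sqrt N/2\le\|w^\circ\|\le2\sqrt N$. For $i\in J$, Lemma 2.1 gives

$$\phi_i^*=\zeta_i\|w^\circ\|/\sqrt T+o(\sigma)\in[\sigma/3,5\sigma].$$

Hence $q_i\ge\sigma/3$ and $p_i=b_i/q_i\le3\beta_i/M\le\beta_i/3$. Also $p_i+q_i\lesssim\sigma$.

*Crossing times.* Let $K_0=\lfloor cM/L\rfloor$. Call $\zeta$ *fast* if $A$ is good and some admissible steps reach $x_K\le3p$ with $K\le K_0$. For a fast $\zeta$, choose such steps. For $i\in J$, let $k_i\in\{1,\dots,K_0\}$ be the first index with $(x_k)_i\le\beta_i$.

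We show by induction that the iterates up to $k_i$ form a run satisfying (B). Suppose this holds up to $k<k_i$, and work in coordinate $i$, where $z_k<\beta<x_k$. Then $G(x_k)\ge\sigma/3$, so $\tau_k\gtrsim\sigma$ by (i).

If (iii) applies at $k$, then $d_k\le-1+\gamma/2$. Otherwise $\tau_k\lesssim\sigma$, so (10) gives $\phi_k\ge\sigma/4\ge2z_k$, and $d_k\le-1$ by (5). In both cases admissibility forces $h_k\le1-\gamma$. Also $\tau_{k+1}\ge\gamma\tau_k\ge\sigma/L$, which completes the induction.

Stop the run at $\max_ik_i$, and put $f^i=x_{k_i}-\tau_{k_i}x_0$. By (iii), $\tau_{k_i}\lesssim\sigma$. With (ii) and $|p-\beta|\le|\phi^*|$, this gives

$$\|f^i-\beta^\circ\|_\infty\preceq\sigma .\tag{15}$$

The recursion $x_{k+1}=(1-h_k)x_k+h_ky_k$ gives

$$f^i=\sum_{k<k_i}h_k\frac{\tau_{k_i}}{\tau_{k+1}}\,y_k .$$

For $k<k_i$, equation (5) shows that $|(Cy_k)_i|\le\beta_i(1+|(d_k)_i|)$. Thus $|(Cf^i)_i|\le c_0L\beta_i$ by (R1). Since $(x_{k_i})_i\le\beta_i$, we obtain

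$$|(Ef^i)_i-\tau_{k_i}s|\lesssim\sigma L/M,\qquad i\in J.\tag{16}$$

*Encoding.* The *code* of a fast $\zeta$ consists of the indices $(k_i)_{i\in J}$, together with $s$ and the step lengths rounded down to multiples of $N^{-6}$. There are at most $K_0^mN^{14K_0}$ codes.

Let $\zeta,\zeta'$ be fast with the same code, and put $\Delta=\|\zeta-\zeta'\|$. Only the columns in $J$ differ, and

$$a_i-a_i'=T^{-1/2}(\zeta_i-\zeta_i')\big(\theta+O(T^{-1/2})\big).$$

Therefore $\|A-A'\|$ and $\|E-E'\|$ are $O(\Delta/\sqrt T)$.

The two runs are $N^{-2}$-close. Lemma 2.3 applies with the matrix $E$ and with $\rho=\max_k\|(E'-E)y_k'\|\preceq\sigma\Delta$. Their values of $s$, $t_k$ and $\tau_k$ agree up to $N^{-5}$, which causes errors negligible beside $\sigma L/M\ge N^{-1}$. Subtract the two instances of (16), and use the second bound of Lemma 2.3 for the terms $(E(f^i-f'^i))_i$. The result is

$$\Big(\sum_{i\in J}\big((E-E')f'^i\big)_i^2\Big)^{1/2}\le o(\sigma\Delta)+O(\sqrt m\,\sigma L/M).\tag{17}$$

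On the other hand,

$$\big((E-E')f'^i\big)_i=\langle a_i-a_i',Af'^i\rangle+\langle a_i',(A-A')f'^i\rangle .$$

By (15), $\|Af'^i-w^\circ\|=o(\sqrt N)$. So the first term has absolute value at least $\sigma|\zeta_i-\zeta_i'|/3$.

The second term involves only the coordinates of $f'^i$ in $J$, so it is $O(\Delta\sqrt{m/T})$. Its Euclidean norm over $i\in J$ is $O(\sigma\Delta m/\sqrt N)=o(\sigma\Delta)$, because $m\le N^{1/3}$. Comparing with (17), we find

$$\Delta\lesssim\sqrt m\,L/M .$$

The fast vectors with a given code therefore lie in a ball of $\mathbb R^m$ of radius $O(\sqrt mL/M)$, whose volume is $O(L/M)^m$. For a constant $c_1$ independent of $c$, and for $c$ small, the conditional probability that $\zeta$ is fast is at most

$$N^{14K_0}\Big(\frac{c_1K_0L}M\Big)^m\le e^{14cM}(c_1c)^{M/10}=o(1).$$

Finally, we check that the stopping test implies $x_k\le3x^*$. For a self-concordant function with Newton decrement $\lambda<1$ at $x$, the distance from $x$ to the minimizer, in the Hessian norm at $x$, is at most $\lambda/(1-\lambda)$ [N04, Thm 4.1.13]. Apply this to $F/\min_ib_i$. At the end of the damped phase it gives $|x_k-x^*|/x_k\le\lambda_*/(1-\lambda_*)<\frac23$, as required. □

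3.3. **Proof of Corollary 1.2.** With probability at least $1-1/L$, all budgets exceed $1/(NL)$. The sum of $1/b_i$ over such budgets has mean $N\log(NL)$. By Markov's inequality and the law of large numbers, (3) holds with probability $1-o(1)$.

Let $n=N^2/T\ge L^4$. The number of budgets below $\sigma^2/m^2$ is binomial with mean $n/m^2$. Apply Chebyshev's inequality at $m=\lfloor n^{1/3}/2\rfloor$ and at $m=\lceil2n^{1/3}\rceil$. It shows that $M$ lies between these values with probability $1-o(1)$. Now apply Theorem 1.1 conditionally on $b$.

For $b=\mathbf 1$, (i) gives $\delta_k\lesssim1$ throughout the run of §3.1. That run therefore has $O(L)$ steps. □

3.4. **Performance.** a) In the setting of Corollary 1.2, the bound of [S13] improves from order $N^2\log N$ to $(N^2/T)^{1/3}\log^2N$. Neither a sharper analysis nor another admissible step rule can gain more than a further factor $O(\log^3N)$. The result is asymptotic, and it does not conflict with the experiments at $N=50$, where $N^{1/3}<4$.

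b) The lower bound concerns the Newton direction and the starting point in (2). The instances themselves are easy: the map $x\mapsto P(Ex)$, used in [CC22] to produce an initial guess, is a contraction with ratio at most $10\sigma$.

c) The value of $T$ used in [S13] is not reported. Our proof does not cover $T$ proportional to $N$, correlated populations, or an unrestricted exact line search.

## 4. Appendix

4.1. **Proof of Lemma 2.1.** With probability at least $1-2e^{-N/2}$, the singular values of a standard Gaussian $T\times N$ matrix lie in $[\sqrt T-2\sqrt N,\sqrt T+2\sqrt N]$ [DS01, Thm II.13]. Its column norms then lie in the same interval. Normalizing the columns gives $\|E\|\le10\sigma$, and the bounds on $s$ follow from (3). We work on this event.

Let $f$ be a deterministic map that acts coordinatewise, is 1-Lipschitz, and has $\|f(0)\|_\infty\le1$. Let $w$ be the unique solution of $w=f(Ew)$. Define $\tilde w$ in the same way, with the $i$th row and column of $E$ set to zero. Then $\tilde w$ does not depend on $a_i$.

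By contraction, $\|\tilde w-f(0)\|\lesssim\sigma\sqrt N$, and $w-\tilde w$ has norm $O(\sigma|w_i|)$ outside coordinate $i$. For a deterministic vector $g$, (9) now gives, except with probability $N^{-3}$,

$$|(E(w-g))_i|\lesssim\sqrt{L/T}\,\big(\|f(0)-g\|+\sigma\sqrt N\big)+\sigma^2|w_i| .$$

Take $g=0$ and use $|w_i|\le1+|(Ew)_i|$. This yields $\|Ew\|_\infty\lesssim\sigma\sqrt L$ and $\|w\|_\infty\le2$.

For $f=P$ we have $w=p$. The choices $g=0$ and $g=\beta^\circ$ give both bounds on $\phi^*$, since $\|\beta-\beta^\circ\|\le\sigma$.

For $f(\phi)=(2bs-s^2\phi)/(s^2+b)$ we have $w=y_0$. As $s$ is random, we take a union bound over the multiples of $1/N$ in $[\frac12,2]$. Rounding $s$ changes $w$ by $O(N^{-1/2})$ in norm, so $\|\phi_0\|_\infty\lesssim\sigma\sqrt L$. □

4.2. **Proof of Lemma 2.2.** Fix a coordinate. Put $G_k=G(x_k)$, $p_k=P(\phi_k)$ and $\ell=p+q=\sqrt{\phi^{*2}+4b}$. By (5), $d_k$ has the sign of $p_k-x_k$. By (7), with $\phi_k$ in place of $\phi^*$, we have $y_k\le p_k$.

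Since $\tau_{k+1}\le e^{-h_k}\tau_k$, the steps with $\tau_k\in[\tau',\tau'']$ have total length at most $1+\log(\tau''/\tau')$. In particular $\sum h_k\lesssim L$. By (8) and (10), the positive part of $G_k/\tau_k$ grows by at most $h_k\sqrt\sigma/\gamma$ per step. Since $|G_0|\le3$, this proves $G_k\lesssim\tau_k$.

We have $G'\ge1$ and $xG'(x)=x+z=\sqrt{(G-\phi^*)^2+4b}\ge2\beta$. With (5), these give

$$|x-p|\le|G|,\quad 2\beta|\log(x/p)|\le|G|,\quad (x+z)|d|\le|G|+|\psi|,\quad x+z\ge\ell-|G| .\tag{18}$$

So (ii) holds at every index where $|G_k|\lesssim\tau_k$.

*Early indices.* Call $k$ *early* if $\tau_k\ge20\ell/\gamma$, and *late* otherwise. We claim that $x_k-p\ge\tau_k/3$ at every early index and at its successor. If $0$ is early, then $p\le\frac1{60}$ and the claim holds at $0$.

Suppose that it holds up to an early index $k$. By (7), $|y_j-p|\le q+\sqrt\sigma\tau_j$ for $j\le k$. Hence $|y_j|\le\gamma\tau_j/6$, so $|1+d_j|\le\gamma/2$. Also $x_j\ge20\ell\ge2\beta$. Since $\delta_j\ge\frac56$, we have $h_j\le1-\gamma$ under (A) as well as under (B). Therefore

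$$\frac{x_{k+1}-p}{\tau_{k+1}}=s-p+\sum_{j\le k}\Big(\frac1{\tau_{j+1}}-\frac1{\tau_j}\Big)(y_j-p)\ge\frac12-\frac1{60}-\frac1{20}-O(\sqrt\sigma L)\ge\frac13 .$$

This proves the claim and (iii). Early steps are free, and $0\le G_k\lesssim\tau_k$ at early indices.

*Late indices.* Here $|\psi_k|=o(\ell)$, so $p_k=(1+o(1))p$.

Call the coordinate *steep* if $d_k<-1-\gamma/2$ for some $k\le K$. Such a $k$ is late, and (5) gives $\phi_k>\gamma\beta$. As $\ell\le|\phi^*|+2\beta$, it follows that $\phi^*\gtrsim\ell$. So a steep coordinate has

$$0<\phi_j\lesssim\ell\lesssim\sigma L\qquad\text{at every late index } j.\tag{19}$$

Consequently $-d_k\lesssim1+\sigma L/\beta$ in every coordinate. We distinguish two cases.

*Case 1: (B) holds and the coordinate is steep.* Late indices have $\sigma/L\le\tau_k\lesssim\sigma L$, so the late steps have total length $O(\log L)$. This gives (R2).

At a late index, (5) and (19) give $d_k\le1$. Also $x_k\le p+\max\{G_k,0\}\lesssim\ell$ and $|d_k|\le1+\phi_k/(x_k+z_k)$. The left side of (ii) is therefore $O(\ell)=O(L^2\tau_k)$.

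*Case 2: (A) holds, or the coordinate is not steep.* Consider first a step with $d_k<0$.

Under (A) we have $|u_k|\le1-h_k$. The last term of (8) is then at most $(1-h_k)z_k|d_k|\le(1-h_k)(G_k+\psi_k)$, so $x_{k+1}\ge p_k$.

Otherwise $h_k\le1-\gamma$ and $d_k\ge-1-\gamma/2$, so $1+u_k\ge\gamma/2$. Then $x_{k+1}\ge\gamma p_k/2$, and the last term of (8) is $O(G_k+\psi_k)=O(\tau_k)$.

In both situations $G_{k+1}\ge-O(\tau_{k+1})$. Together with the claim on early indices and $s\gtrsim p$, these bounds also show that $x_k\gtrsim p$ for all $k$.

Now consider a maximal block of consecutive indices with $d_k\ge0$. They are late, so $x_k\le y_k\le p_k\le2p$. Hence $d_k\lesssim1$, and over the steps of the block $\sum u_k\le\prod(1+u_k)\lesssim1$.

In these steps the last term of (8) is at most $u_k|G_k+\psi_k|$. The negative part $g_k$ of $G_k/\tau_k$ thus satisfies

$$g_{k+1}\le(1+u_k/\gamma)g_k+(h_k+u_k)\sqrt\sigma/\gamma .$$

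It is bounded at the start of the block, and so it stays bounded. We conclude that $|G_k|\lesssim\tau_k$ for all $k$, which gives (ii). By (18), a step is slow once $\tau_k$ is below a small constant times $\ell$. The remaining late steps have total length $O(1)$, which gives (R2).

*Conclusion.* In both cases $d_k\lesssim1$. This proves (i), and it shows that the positive $u_k$ sum to $O(L)$. If $j<K$ is the last index with $d_j<0$, then $x_j>p_j\ge b/2\ge N^{-2}$. Hence

$$\sum_{k\le j}u_k\ge\log(x_j/s)-1\ge-O(L),$$

and so $\sum|u_k|\lesssim L$. The other bounds in (R1) follow from (i), (ii) and (3). □

4.3. **Proof of Lemma 2.3.** Take the common refinement of the two time grids. In this proof $t_j$ and $h_j$ denote its points and interval lengths; there are at most $2N$ intervals. We write $x_j,y_j,d_j,\phi_j$ for the data at the start of the original step containing interval $j$, and similarly for the second path. With $\chi_j$ as in (6), put

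$$\xi_j=x(t_j)-x'(t_j),\qquad e_j=x_j-x_j'-\xi_j,\qquad \kappa_j=(1-\chi_j)(d_j+d_j'),$$

$$\mu_j=1-h_j+h_j\kappa_j,\qquad Y_j=\sum_{l<j}h_l(y_l-y_l'),\qquad \Phi_j=EY_j .$$

Write $\phi_j-\phi_j'=E(y_j-y_j')+r_j$, where $\|r_j\|\le2\rho$. The definition of a path and (6) give

$$Y_j=\xi_j-\xi_0+\sum_{l<j}h_l(\xi_l+e_l),\tag{20}$$

$$\xi_{j+1}=\mu_j\xi_j-\chi_j(\Phi_{j+1}-\Phi_j)+h_j\big((\kappa_j-1)e_j-\chi_jr_j\big).\tag{21}$$

*The coefficients.* Fix a coordinate. By (R1), $\sum_jh_j(1+|\kappa_j|)\lesssim L$. Since $\min\{1,|\log(1+u)|\}\le2|u|$, also $\sum_j|\chi_{j+1}-\chi_j|\lesssim L$.

If both steps containing interval $j$ are slow, then $|\kappa_j|\le\gamma$. If one is free and the other is slow or free, then $h_j\le1-\gamma$ and $-1-\gamma\le\kappa_j\le0$; for two free steps we use $1-\chi_j\le\frac15$. In all these cases $|\mu_j|\le1$.

The other intervals have total length $O(\log L)$. On them $|\mu_j|\le1+O(h_j)$, because $-1<h_jd_j\le c_0h_j$, and likewise for $d_j'$. Therefore

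$$\prod_j\max\{1,|\mu_j|\}\preceq1 .\tag{22}$$

*The errors.* Let

$$Z=|\xi_0|+\sum_jh_j\big((1+|\kappa_j|)|e_j|+|r_j|\big).$$

By closeness, a point $t_j$ inside a step longer than $\eta$ lies within $N^{-5}$ of an endpoint of that step. So $|e_j|\preceq\eta$, except on intervals contained in the last $N^{-5}$ of such a step. These intervals have total length at most $2N^{-4}$, and on them $(1+|\kappa_j|)|e_j|\preceq N$. Hence $\|Z\|\preceq\rho+\eta\sqrt N$.

*A Hilbert norm.* Extend a scalar sequence $f=(f_j)$ by its last value, until the number of intervals is a power of two. Define

$$\|f\|_V=|f_0|+\sum_j|f_{j+1}-f_j|,\qquad \|f\|_*^2=f_0^2+\sum_{j,l\ge0}\big(f_{(j+1)2^l}-f_{j2^l}\big)^2 .$$

There are $O(L)$ dyadic scales, and each $f_j-f_0$ is a sum of at most one increment per scale. Thus

$$\|f\|_\infty\preceq\|f\|_*\preceq\|f\|_V,\qquad \|fg\|_*\le\|f\|_*\|g\|_\infty+\|f\|_\infty\|g\|_* .$$

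Put $\omega_j=\xi_j+\chi_j\Phi_j$. Then (21) becomes

$$\omega_{j+1}=\mu_j\omega_j+(1-\mu_j)\chi_j\Phi_j+(\chi_{j+1}-\chi_j)\Phi_{j+1}+h_j\big((\kappa_j-1)e_j-\chi_jr_j\big).$$

In each coordinate, (22) and the bounds on the coefficients give $\|\omega\|_\infty\preceq\|\Phi\|_\infty+Z$. The recursion then gives the same bound for $\|\omega\|_V$. Since $\xi=\omega-\chi\Phi$, and by (20),

$$\|\xi\|_*\preceq\|\Phi\|_*+Z,\qquad \|Y\|_*\preceq\|\xi\|_*+Z .$$

For a vector-valued sequence, let $|||\cdot|||$ be the Euclidean norm of the vector of its coordinatewise norms $\|\cdot\|_*$. Because $\|\cdot\|_*$ is a Hilbert norm, $|||EY|||\le\|E\|\,|||Y|||$. Therefore

$$|||\xi|||\preceq\sigma|||\xi|||+\|Z\| .$$

By the choice of $\alpha$, the first term on the right can be absorbed. We obtain $|||\xi|||\preceq\|Z\|$ and $|||E\xi|||\preceq\sigma\|Z\|$. The suprema in the lemma are attained at points $t_j$, so both bounds follow. □

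## References

[AJPY99] K. Anstreicher, J. Ji, F. Potra and Y. Ye (1999), *Probabilistic Analysis of an Infeasible-Interior-Point Algorithm for Linear Programming*, Math. Oper. Res. 24.

[CC22] J. Choi and R. Chen (2022), *Improved Iterative Methods for Solving Risk Parity Portfolio*, J. Derivatives and Quantitative Studies 30; arXiv:2203.00148.

[DC18] L. Ding and Y. Chen (2018), *Leave-one-out Approach for Matrix Completion: Primal and Dual Analysis*, arXiv:1803.07554.

[DS01] K. Davidson and S. Szarek (2001), *Local Operator Theory, Random Matrices and Banach Spaces*, Handbook of the Geometry of Banach Spaces, Vol. I, North-Holland.

[GRR13] T. Griveau-Billion, J.-C. Richard and T. Roncalli (2013), *A Fast Algorithm for Computing High-dimensional Risk Parity Portfolios*, arXiv:1311.4057.

[MWCC20] C. Ma, K. Wang, Y. Chi and Y. Chen (2020), *Implicit Regularization in Nonconvex Statistical Estimation*, Found. Comput. Math. 20.

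[N04] Yu. Nesterov (2004), *Introductory Lectures on Convex Optimization: A Basic Course*, Kluwer.

[S13] F. Spinu (2013), *An Algorithm for Computing Risk Parity Weights*, SSRN 2297383.

[TY96] M. Todd and Y. Ye (1996), *A Lower Bound on the Number of Iterations of Long-Step Primal-Dual Linear Programming Algorithms*, Ann. Oper. Res. 62.

[V18] R. Vershynin (2018), *High-Dimensional Probability*, Cambridge University Press.

[Z26] J. Zhao (2026), *Nash Gradient Aggregation as Risk Budgeting*, arXiv:2611.35897.
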